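\documentclass{amsart}
\usepackage{amssymb,enumerate}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\HH{\mathbb H}
\newcommand\ii{\mathbf i}
\newcommand\la\lambda
\newcommand\ep\varepsilon
\newcommand\ph\varphi
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\lin{lin}
\DeclareMathOperator\Sym{Sym}
\DeclareMathOperator\re{Re}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}

\title[Exactness of Schweighofer's relaxation]{On the exactness of Schweighofer's relaxation of hyperbolicity cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Schweighofer encloses the rigidly convex set $C(p)$ of a real zero polynomial $p$ in a small spectrahedron $S(p)$. He proposes two ways to close the gap: moving the origin, and extending $p$ to a real zero polynomial in more variables.

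We prove that $S(p)=C(p)$ if and only if the homogenization of $p$ is a product of powers of determinants of simple Euclidean Jordan algebras in independent variables. Moving the origin finitely many times gives no further exact cases.

New variables do give further cases. In every dimension $n$, they make the relaxation exact on a nonempty open set of cubics. If $p$ may first be replaced by a power, the same holds in every degree $d$. The rigidly convex sets obtained in this way have linear matrix inequalities of size $\binom{n+d-1}n$.

For $d\ge4$, $n\ge5$ and for $d\ge3$, $n\ge22$, there is also a nonempty open set on which the method fails, although $C(p)$ is a spectrahedron there: one fixed point outside $C(p)$ lies in the relaxation of every extension of every power of $p$.
\end{abstract}
\maketitle

\section{Introduction}

From the degree and the terms of degree at most three of a real zero polynomial $p$ in $n$ variables, Schweighofer \cite{sch} builds a linear matrix inequality of size $n+1$; see also \cite{ss2}. Its solution set $S(p)$ contains the rigidly convex set $C(p)$. Equality is shown there for quadratic polynomials and for certain determinants.

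For other polynomials, two remedies are proposed in \cite{sch}. One can move the origin and intersect the resulting relaxations. Or one can look for an \emph{extension} of $p$, that is, a real zero polynomial $q(x,y)$ with $q(x,0)=p$, and use $S(q)\cap\R^n$. We call the extension \emph{exact} if this set equals $C(p)$. The second remedy was meant as an attack on the generalized Lax conjecture, which predicted that $C(p)$ is always a spectrahedron.

The extensions were to come from an amalgamation conjecture \cite{ss1}, which Kummer and Sawall have disproved \cite{ks}. The generalized Lax conjecture is now known to be false \cite{ope}, but true for strictly hyperbolic polynomials \cite{kn}. These results leave open which spectrahedra the method can reach. In particular, they do not say whether it reaches anything that does not come from a determinant. This is the subject of the present article.

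Without new variables the answer is complete (Corollary \ref{affine}). Finitely many moved relaxations cut out $C(p)$ if and only if $S(p)$ alone does. This happens if and only if the homogenization of $p$ is a product of powers of Jordan determinants in independent variables.

With new variables this rigidity disappears. An extension of an irreducible $p$ is exact if and only if it provides spectral decompositions for the generic points of $\R^n$ (Theorem \ref{criterion}). We construct exact extensions for a nonempty open set of cubics in any number of variables (Theorem \ref{cubic}). For all $n$ and $d$ we construct exact extensions of $p^N$, where $N=\binom{n+d-1}n$, for all $p$ in a nonempty open set of polynomials of degree at most $d$ (Theorem \ref{open}). So there are full-dimensional families of real zero polynomials for which Schweighofer's plan can be carried out.

The plan cannot give the theorem of \cite{kn}, however. For $d\ge4$, $n\ge5$ and for $d\ge3$, $n\ge22$, there is a nonempty open set on which extensions of powers do not even approximate $C(p)$ (Theorem \ref{failure}). We also give an explicit cubic with a compact spectrahedron $C(p)$ that is missed even when powers, new variables and finitely many moves of the origin are combined (Theorem \ref{allfail}).

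We do not know whether the power in Theorem \ref{open} is needed for $d\ge4$. The polynomials in Theorems \ref{cubic} and \ref{open} are strictly hyperbolic, so their rigidly convex sets are spectrahedra already by \cite{kn}. What these theorems add is the exact extension and the explicit size.

The inequality behind the relaxation is known in optimization as negative curvature of the barrier $-\log p$ \cite{gul,nt}. The work closest to Section \ref{sec:rigid} is that of Wei \cite{wei}, who derives a Jordan structure from other hypotheses, among them self-duality of the cone for the Hessian scalar product at one point. Our last step, the linearization that gives the Jordan identity, is classical and is also used there. In Section \ref{sec:add} we use a matrix version of the interlacers of \cite{kpv}. It weakens the notion of a representation of the generalized Clifford algebra of \cite{nth}. The idea of obtaining a pencil with prescribed kernel from a Gram matrix is due to Kummer \cite{kum}. The examples in Section \ref{sec:fail} encode known nonnegative quartics \cite{cl,gt} in hyperbolic polynomials, in the spirit of \cite{sau}.

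\subsection{Polynomials}
Vector spaces are real and finite-dimensional. A \emph{form} is a homogeneous polynomial, and $D_v$ is the derivative in direction $v$. For $n,d\ge1$, let $\mathcal P_{n,d}$ be the affine space of all $p\in\R[x]=\R[x_1,\dots,x_n]$ with $\deg p\le d$ and $p(0)=1$. We put $p^{*d}:=x_0^d\,p(x/x_0)$ and $p^*:=p^{*\deg p}$. The Euclidean norm on $\R^n$ is $|\cdot|$.

\subsection{Euclidean Jordan algebras}
A \emph{Euclidean Jordan algebra} is a commutative unital real algebra with a scalar product such that all multiplication operators $M_x$ are self-adjoint and $M_x$ commutes with $M_{x^2}$. Every element is a linear combination $\sum_i\la_ic_i$ of primitive idempotents that annihilate each other and sum to the unit. Its determinant is $\prod_i\la_i$, and it is a square if and only if all $\la_i\ge0$. The simple algebras are the hermitian matrices over $\R$, $\C$ or the quaternions $\HH$, the hermitian $3\times3$ matrices over the octonions, and the spin factors, whose determinants are the Lorentz forms. See \cite{jnw,fk}.

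\section{The relaxation}

\subsection{Hyperbolic and real zero polynomials}
A form $p$ of degree $d$ on $V$ is \emph{hyperbolic} in direction $e$ if $p(e)\ne0$ and $p(te-a)\in\R[t]$ has only real roots for each $a\in V$. These roots $\la_1(a)\le\dots\le\la_d(a)$ are the \emph{eigenvalues} of $a$. We scale $p$ and its factors to take the value $1$ at $e$.

We use the following facts from \cite{gar}. The set $C(p,e):=\{a\mid\la_1(a)\ge0\}$ is a closed convex cone. Its interior is the connected component of $e$ in $\{p\ne0\}$, and each interior point is a direction of hyperbolicity with the same cone. The subspace $\lin(p):=\{a\mid D_ap=0\}$ consists of the vectors all of whose eigenvalues vanish. We call $p$ \emph{pointed} if $\lin(p)=0$.

A polynomial $p\in\R[x]$ is a \emph{real zero polynomial} if $p^*$ is hyperbolic in direction $e=(1,0)\in\R^{1+n}$. Then $C(p):=\{a\in\R^n\mid(1,a)\in C(p^*,e)\}$. We call $p\in\mathcal P_{n,d}$ \emph{strict} if $p^{*d}(t,-a)$ has $d$ distinct real roots for all $a\in\R^n\setminus\{0\}$. The strict polynomials form an open subset of $\mathcal P_{n,d}$, and each real zero polynomial in $\mathcal P_{n,d}$ is a limit of strict ones \cite{nui}.

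\begin{df}
A boundary point $a$ of $C(p,e)$ is \emph{simple} if exactly one irreducible factor $f$ of $p$, counted without multiplicity, vanishes at $a$, and $D_ef(a)\ne0$. We then say that $a$ \emph{belongs to} $f$.
\end{df}

In this case all zeros of $f$ near $a$ are simple boundary points. The linear form $Df(a)/D_ef(a)$ supports the cone and is therefore positive on its interior. So the notion does not depend on the interior point $e$.

\begin{lem}\label{dense}
The simple points are dense in the boundary of $C(p,e)$. If a simple point $a$ belongs to $f$, then $f$ divides every polynomial that vanishes at all real zeros of $f$ near $a$.
\end{lem}

\begin{proof}
The vectors $x$ whose eigenvalues for the square-free part of $p$ are distinct are dense in $V$. The retraction $x\mapsto x-\la_1(x)e$ onto the boundary maps them to simple points. If a polynomial as in the second claim were coprime to $f$, its resultant with $f$ along $e$ would be a nonzero polynomial on $V/\R e$ that vanishes on an open set.
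\end{proof}

\subsection{The linear form and the relaxation}

\begin{df}
For $p$ hyperbolic in direction $e$ and $v_1,\dots,v_k\in V$, put
\[L_p(v_1\dotsm v_k):=\frac{(-1)^{k-1}}{(k-1)!}\,(D_{v_1}\dotsm D_{v_k}\log p)(e),\]
so that $L_p(v^k)=\sum_i\la_i(v)^k$. The \emph{relaxation} of $C(p,e)$ is
\[S(p,e):=\{a\in V\mid L_p(av^2)\ge0\text{ for all }v\in V\}.\]
For a real zero polynomial $p$, put $S(p):=\{a\in\R^n\mid(1,a)\in S(p^*,e)\}$.
\end{df}

These are the sets of \cite{sch}, written without coordinates. The moved relaxation $S(p(x+a))+a$ is the slice $x_0=1$ of $S(p^*,(1,a))$.

The Helton--Vinnikov theorem \cite{hv} gives, for all $a,v\in V$, real symmetric matrices $A,B$ of size $d$ with
\begin{equation}\label{hv}
p(re+sa+tv)=\det(rI+sA+tB).
\end{equation}
Differentiating gives $L_p(av)=\tr(AB)$ and $L_p(av^2)=\tr(AB^2)$. Hence
\begin{equation}\label{pos}
L_p(ab)\ge0\quad\text{and}\quad L_p(av^2)\ge0\qquad\text{for }a,b\in C(p,e),\ v\in V.
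\end{equation}
The second inequality is Schweighofer's inclusion $C(p,e)\subseteq S(p,e)$.

\begin{rem}\label{restrict}
\begin{enumerate}[(a)]
\item If $U\subseteq V$ is a subspace containing $e$, then $S(p,e)\cap U\subseteq S(p|_U,e)$.
\item Let $Q(x_0,x,y)$ be a form that is hyperbolic in direction $e=(1,0,0)$, with $Q(1,x,0)=p$. Suppose that $(1,a,0)\in S(Q,e)$ implies $a\in C(p)$. Then $q:=Q(1,x,y)$ is an exact extension of $p$. Indeed, $Q=x_0^jq^*$ for some $j\ge0$, and $L_Q(bv^2)=L_{q^*}(bv^2)+jv_0^2$ if $b_0=1$.
\end{enumerate}
\end{rem}

\subsection{Where the relaxation touches the cone}
Both $C(p,e)$ and $S(p,e)$ are invariant under translation by $\lin(p)$. In this subsection we assume that $p$ is pointed. Then
\[\langle u,v\rangle:=L_p(uv)\qquad\text{and}\qquad\langle u\circ v,w\rangle:=L_p(uvw)\]
define a scalar product and a commutative product with unit $e$ on $V$. The operators $M_a\colon v\mapsto a\circ v$ are self-adjoint, and $S(p,e)=\{a\mid M_a\succeq0\}$.

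Fix a factorization $p=f^mg$ with $m\ge1$ and $r:=\deg f\ge1$. The factor $f$ need not be irreducible.

\begin{df}
For a zero $z$ of $f$ with $D_ef(z)\ne0$, put $c(z):=m\nabla f(z)/D_ef(z)$, where the gradient refers to $\langle\cdot,\cdot\rangle$. We call $z$ \emph{good} if $c=c(z)$ satisfies
\begin{equation}\label{good}
z\circ c=0,\qquad c\circ c=c,\qquad f(te-c)=t^{r-1}(t-1),\qquad c\in\lin(g).
\end{equation}
\end{df}

After multiplication by a power of $D_ef(z)$, these are polynomial equations in $z$.

\begin{lem}\label{contact}
Let $a\in C(p,e)$ satisfy $f(a)=0$, $D_ef(a)\ne0$ and $g(a)\ne0$. If $M_a$ is singular, then $a$ is good.
\end{lem}

\begin{proof}
Choose $v\ne0$ with $a\circ v=0$. Apply \eqref{hv} to $f$ and to $g$, with matrices $A,B$ and $A',B'$. Then $A\succeq0$ has a one-dimensional kernel, $A'\succ0$, and
\[0=L_p(av^2)=m\tr(AB^2)+\tr(A'B'^2).\]
So $B'=0$ and $AB=0$. Since $p$ is pointed, $B\ne0$. After scaling $v$, the matrix $B$ is the orthogonal projection onto $\ker A$. Thus $v$ has the last two properties in \eqref{good}, and $v\in C(p,e)$.

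Let $\ell$ be one of the linear forms $\langle v,\cdot\rangle$ and $\langle v\circ v,\cdot\rangle$. By \eqref{pos} it is nonnegative on $C(p,e)$, and we have $\ell(a)=0$ and $\ell(e)=m$. Since $x-\la_1(x)e\in C(p,e)$, we get $\ell(x)\ge m\la_1(x)$ for all $x$, with equality at $a$. The function $\la_1$ is smooth near $a$ with differential $Df(a)/D_ef(a)$ at $a$. Hence $\ell=\langle c(a),\cdot\rangle$, which means $v=v\circ v=c(a)$.
\end{proof}

\begin{lem}\label{frame}
Let $x\in V$, and let $\mu_1,\dots,\mu_s$ be distinct real numbers such that each $x-\mu_ie$ is good. Put $c_i:=c(x-\mu_ie)$. Then $c_i\circ c_j=0$ for $i\ne j$, we have $\langle c_i,c_j\rangle=m\delta_{ij}$, and
\[\Big\|x-\sum_i\mu_ic_i\Big\|^2=\|x\|^2-m\sum_i\mu_i^2.\]
\end{lem}

\begin{proof}
We have $M_xc_i=\mu_ic_i$, so the $c_i$ are orthogonal. Moreover $\|c_i\|^2=\langle c_i\circ c_i,e\rangle=\langle c_i,e\rangle=m$ and $\langle x,c_i\rangle=\langle x\circ c_i,e\rangle=m\mu_i$. This gives the formula. The eigenvalues of $c_i$ lie in $\{0,1\}$, so $M_{c_i}\succeq0$. For $i\ne j$ we have $\langle M_{c_i}c_j,c_j\rangle=\langle c_i,c_j\rangle=0$ and therefore $M_{c_i}c_j=0$.
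\end{proof}

\section{Exactness without new variables}\label{sec:rigid}

\begin{df}
Let $p$ be hyperbolic in direction $e$. We say that $p$ is of \emph{Jordan type} if, up to a constant factor,
\[p(x)=\det(\pi_1x)^{m_1}\dotsm\det(\pi_sx)^{m_s}\]
with all $m_i\ge1$, where $(\pi_1,\dots,\pi_s)$ is a linear map of $V$ \emph{onto} a product of simple Euclidean Jordan algebras that sends $e$ into the interior of the cone of squares.
\end{df}

\begin{pro}\label{split}
Let $p=f^mg$ be pointed, where $f$ is irreducible and does not divide $g$. Suppose that some simple boundary point belongs to $f$ and that $f$ divides $\det M_x$. Put $J:=\lin(g)$. Then $V=J\oplus\lin(f)$, the pair $(J,\circ)$ is a simple Euclidean Jordan algebra whose unit is the $J$-component of $e$, and $f|_J$ is its determinant.
\end{pro}

\begin{proof}
By Lemmas \ref{contact} and \ref{dense}, every zero $z$ of $f$ with $D_ef(z)\ne0$ is good. In particular $\nabla f(z)\in J$. If $w\in J^\perp$, then $D_wf$ vanishes at all these zeros. It is thus divisible by $f$, and so it is zero. Hence $J^\perp\subseteq\lin(f)$. Since $J\cap\lin(f)\subseteq\lin(p)=0$, we get $J^\perp=\lin(f)$. From $L_p=mL_f+L_g$ we see that $L_p(uvw)=0$ for $u\in J$ and $w\in J^\perp$. So $J$ and $J^\perp$ are ideals, and the component $e_J$ of $e$ is the unit of $J$.

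Let $x\in J$ have distinct eigenvalues $\mu_1,\dots,\mu_r$ with respect to $f$. Such $x$ are dense in $J$. We have $\|x\|^2=m\sum_i\mu_i^2$, so Lemma \ref{frame} gives $x=\sum_i\mu_ic_i$. Likewise $\|e_J\|^2=mr$ and $\langle e_J,c_i\rangle=m$ give $e_J=\sum_ic_i$. The $c_i$ span an associative subalgebra. By continuity, $x^2\circ x^2=x\circ(x\circ x^2)$ holds on all of $J$. Differentiating this identity gives
\[4M_{x^2}M_x=M_{x\circ x^2}+M_xM_{x^2}+2M_x^3\qquad\text{on }J.\]
Subtracting the adjoint equation leaves $5(M_{x^2}M_x-M_xM_{x^2})=0$. So $J$ is a Euclidean Jordan algebra. For a dense set of $x$, the minimal polynomial of $x$ is $\prod_i(t-\mu_i)=f(te_J-x)$. Hence $f|_J$ is the determinant of $J$. Since it is irreducible, $J$ is simple.
\end{proof}

\begin{thm}\label{rigid}
Let $p$ be hyperbolic in direction $e$ and put $C:=C(p,e)$. The following are equivalent:
\begin{enumerate}[(a)]
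\item $p$ is of Jordan type.
\item $S(p,e')=C$ for every interior point $e'$ of $C$.
\item There are interior points $e_1,\dots,e_k$ of $C$ and a linear form $\ell$ with $\ell(e)>0$ such that $C$ and $\bigcap_iS(p,e_i)$ agree on $H:=\{\ell>0\}$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $p$ is not constant. We may also assume that it is pointed, because the image of $H$ in $V/\lin(p)$ is an open half space or the whole space.

(a)$\implies$(b). There is a linear automorphism of $C$ that maps $e'$ to the unit and preserves each determinant up to a constant \cite[Chapter III]{fk}. So let $e'$ be the unit. Then $L_p(x^j)=\sum_im_i\tr((\pi_ix)^j)$. Since the trace forms are associative, $\circ$ is the Jordan product. By the spectral decomposition, each eigenvalue of $a$ is an eigenvalue of $M_a$. Hence $M_a\succeq0$ implies $a\in C$.

(b)$\implies$(c) is trivial.

(c)$\implies$(a). Let $f_1,\dots,f_s$ be the irreducible factors of $p$ to which some simple boundary point in $H$ belongs. Write $p=f_1^{m_1}\dotsm f_s^{m_s}g$ with $g$ coprime to all $f_j$. Let $M_x^{(i)}$ be the multiplication operator for the base point $e_i$. At a boundary point of $C$ in $H$, the $M_x^{(i)}$ cannot all be positive definite. By Lemma \ref{dense}, each $f_j$ therefore divides some $\det M_x^{(i)}$.

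Proposition \ref{split}, applied with this base point, gives $V=J_j\oplus\lin(f_j)$ with $J_j=\lin(p/f_j^{m_j})$, and $f_j$ is a Jordan determinant on $J_j$. The projection $\pi_j$ onto $J_j$ maps the interior of $C$ into the interior of the cone of squares. For $j\ne l$ we have $J_l\subseteq\lin(f_j)$ and hence $\pi_j\pi_l=0$. Thus
\[V=J_1\oplus\dots\oplus J_s\oplus V',\qquad V':=\bigcap_j\ker\pi_j.\]
The form $g$ depends only on the component in $V'$ and is pointed there. Write $e=e_J+e'$ with $e'\in V'$ and $e_J\in J_1\oplus\dots\oplus J_s$.

Suppose $\dim V'\ge2$. Take $w\in V'\setminus\R e'$. Its extreme eigenvalues $\mu<\nu$ for $g$ are distinct, and we scale $w$ so that $\nu-\mu=2$. Then $e_J+w-\mu e'$ and $e_J+\nu e'-w$ are boundary points of $C$ at which no $f_j$ vanishes. Their mean is $e$, so one of them lies in $H$. A simple boundary point close to it belongs to a factor of $g$, which contradicts the choice of the $f_j$. Hence $\dim V'\le1$, and $g$ is constant or a power of the determinant of the algebra $\R$.
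\end{proof}

Taking $\ell=x_0$ gives the affine version.

\begin{cor}\label{affine}
For a real zero polynomial $p$, the following are equivalent:
\begin{enumerate}[(a)]
\item $p^*$ is of Jordan type.
\item $C(p)=S(p)$.
\item $C(p)=\bigcap_{i=1}^k(S(p(x+a_i))+a_i)$ for finitely many interior points $a_i$ of $C(p)$.
\end{enumerate}
\end{cor}

\section{Exactness after adding variables}\label{sec:add}

In this section $p\in\mathcal P_{n,d}$ is a real zero polynomial. For $a\in\R^n$ we write $\la_1(a)\le\dots\le\la_d(a)$ for the roots of
\[\chi_p(t,a):=p^{*d}(t,-a).\]
Thus $C(p)=\{a\mid\la_1(a)\ge-1\}$. We identify $a$ with $(0,a)\in\R^{1+n}$.

\subsection{Exact extensions and spectral decompositions}
For an extension $q$ of $p$, let $W_q$ be the domain of $q^*$ modulo $\lin(q^*)$, with its product $\circ$. An \emph{atom} is an idempotent of $W_q$ with eigenvalues $0,\dots,0,1$.

\begin{thm}\label{criterion}
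Let $p$ be irreducible of degree $d$, and let $q$ be an extension of $p$. The following are equivalent:
\begin{enumerate}[(a)]
\item $q$ is exact.
\item Whenever $\la_1(a),\dots,\la_d(a)$ are distinct and nonzero, there are atoms $c_i$ with $c_i\circ c_j=0$ for $i\ne j$ and $a=\sum_i\la_i(a)c_i$ in $W_q$.
\end{enumerate}
In this case $p$ has an exact extension with at most $\binom{n+d}d-n-1$ new variables.
\end{thm}

\begin{proof}
Assume (a). The restriction of $q^*$ to $\R^{1+n}$ is $x_0^jp^*$ for some $j$. Choose a simple boundary point of $C(p^*,e)$ with $x_0>0$. At all zeros $z$ of $p^*$ near it, $D_eq^*(z)\ne0$ and $M_z$ is singular. By Lemma \ref{contact} with $f=q^*$, $m=1$ and $g=1$, these zeros are good. By Lemma \ref{dense}, so are all zeros $z$ of $p^*$ with $z_0D_ep^*(z)\ne0$. Since $\|a\|^2=\sum_i\la_i(a)^2$, Lemma \ref{frame} gives (b).

Assume (b). The points $a$ considered there are dense in $\R^n$. They satisfy $\|c_1\|=1$ and $\langle M_{e+a}c_1,c_1\rangle=1+\la_1(a)$. By interpolation, $c_1$ lies in the span of $a^1,\dots,a^d$, where $a^1:=a$ and $a^{j+1}:=a\circ a^j$. Let $U$ be the span of all $a^j$ with $a\in\R^n$ and $1\le j\le d$. By continuity, the compression of $M_{e+a}$ to $U$ has an eigenvalue at most $1+\la_1(a)$ for every $a$. This gives (a).

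The map $a\mapsto a^j$ is a form of degree $j$. So the values for $2\le j\le d$ span a space of dimension at most $\binom{n+d}d-n-1$. Restrict $q^*$ to the span of $\R^{1+n}$ and of lifts of a basis of this space, and apply Remark \ref{restrict}(b).
\end{proof}

Condition (b) asks for spectral decompositions only on $\R^n$. We now show that this does not force a Jordan structure.

\subsection{Cubic real zero polynomials}
Let $\tau$ be a symmetric trilinear form on a Euclidean space $W$. By the formula for the discriminant,
\begin{equation}\label{cubicform}
Q(t,w):=t^3-3t\|w\|^2+2\tau(w,w,w)
\end{equation}
is hyperbolic in direction $(1,0)$ if and only if $\tau(w,w,w)\le1$ for all unit vectors $w$; compare \cite{sau}.

Let $c$ be a symmetric trilinear form on $\R^n$. We write $c(abx)$ for $c(a,b,x)$. Let $W$ be the direct sum of $\R^n$ and the space of symmetric $n\times n$ matrices, and put $\hat a:=aa^T$. Quadratic forms in $a$ are the same as linear forms in $\hat a$. So we can define a symmetric bilinear form and a symmetric trilinear form on $W$ by
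\[\langle a,b\rangle=a^Tb,\qquad\langle\hat a,b\rangle=c(aab),\qquad\langle\hat a,\hat b\rangle=(a^Tb)^2\]
and
\begin{align*}
\tau(a,b,x)&=c(abx),\\
\tau(a,b,\hat x)&=(a^Tx)(b^Tx),\\
\tau(\hat a,\hat b,x)&=(a^Tx)\,c(abb)+(b^Tx)\,c(aab)-(a^Tb)\,c(abx),\\
\tau(\hat a,\hat b,\hat x)&=c(aab)c(bxx)+c(aax)c(bbx)+c(abb)c(axx)\\
&\quad-c(abx)^2-(a^Tb)(b^Tx)(x^Ta).
\end{align*}
For small $c$ the bilinear form is a scalar product. Define a product by $\langle u*v,w\rangle=\tau(u,v,w)$. Pairing with $b$ and with $\hat b$ shows that, for $|a|=1$,
\begin{equation}\label{table}
a*a=\hat a,\qquad a*\hat a=a,\qquad\hat a*\hat a=2c(aaa)\,a-\hat a.
\end{equation}

\begin{lem}\label{normone}
If $c$ is small enough, then $\tau(w,w,w)\le1$ for all unit vectors $w\in W$.
\end{lem}

\begin{proof}
For $|a|=1$ and a root $\la$ of $t^3-3t-2c(aaa)$, put
\[\omega:=\frac{\la a+\hat a}{\la^2-1}.\]
By \eqref{table}, $\omega*\omega=\omega$, and one checks that $\|\omega\|=1$. Let $\Omega_c$ be the set of these vectors. The pairs $(a,\la)$ and $(-a,-\la)$ give the same $\omega$. So $\Omega_c$ is parametrized by a sphere (the largest root) and a projective space (the middle root), both of dimension $n-1$. The parametrization depends smoothly on $c$. For $c=0$ it is an embedding, with $\omega=(\sqrt3a+\hat a)/2$ and $\omega=-\hat a$.

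First let $c=0$. For a unit vector $w=(x,X)$, diagonalize $X$ and call its eigenvalues $\xi_j$. Then
\[\tau(w,w,w)=3x^TXx-\tr X^3=\sum_j\re\big((-\xi_j+\ii x_j)^3\big)\le\sum_j(\xi_j^2+x_j^2)^{3/2}\le1.\]
Equality holds exactly on $\Omega_0$. The product is given by $x*x=xx^T$, $X*x=Xx$ and $X*X=-X^2$. For $\omega\in\Omega_0$ with parameter $a$, multiplication by $\omega$ has the following eigenvalues:
\begin{itemize}
\item $1$ and $-1$ on the span of $a$ and $\hat a$;
\item $0$ on the matrices $X$ with $Xa=0$;
\item $\frac12$ and one of $-\frac34,0$ on the span of $b$ and $ab^T+ba^T$, for each nonzero $b\perp a$.
\end{itemize}
The eigenspace for $\frac12$ has dimension $n-1$. Differentiating $\omega*\omega=\omega$ shows that it is the tangent space of $\Omega_0$. Hence $\tau(\omega,u,u)\le0$ if $u$ is orthogonal to $\omega$ and to this tangent space.

Now suppose that the lemma fails for a sequence $c_j\to0$, with forms $\tau_j$ and unit vectors $w_j$. Norms are taken with respect to $c_j$. We may assume $w_j\to\omega\in\Omega_0$. Let $\omega_j$ be a point of $\Omega_{c_j}$ nearest to $w_j$, and put $\delta_j:=w_j-\omega_j$. Then $0\ne\delta_j\to0$, the vector $\delta_j$ is normal to $\Omega_{c_j}$, and $\langle\omega_j,\delta_j\rangle=-\frac12\|\delta_j\|^2$. So a limit point $u$ of $\delta_j/\|\delta_j\|$ is orthogonal to $\omega$ and to the tangent space of $\Omega_0$. On the other hand,
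\[0<\tau_j(w_j,w_j,w_j)-1=-\tfrac32\|\delta_j\|^2+3\tau_j(\omega_j,\delta_j,\delta_j)+\tau_j(\delta_j,\delta_j,\delta_j).\]
In the limit this gives $\tau(\omega,u,u)\ge\frac12$ for $c=0$, a contradiction.
\end{proof}

\begin{thm}\label{cubic}
Every $p$ in a neighborhood of $1-3|x|^2$ in $\mathcal P_{n,3}$ has an exact extension of degree at most three with $\binom{n+1}2$ new variables.
\end{thm}

\begin{proof}
Complete the cube and change the $x$-coordinates linearly. This fixes $e$ and turns $p^{*3}$ into $t^3-3t|x|^2+2c(xxx)$ with small $c$. By Lemma \ref{normone}, the form $Q$ in \eqref{cubicform} is hyperbolic, and it restricts to $p^{*3}$.

Fix $a$ with $|a|=1$, and choose $z\in\C$ with $|z|=1$ and $\re(z^3)=c(aaa)$. By \eqref{table}, the assignment $a\mapsto z$, $\hat a\mapsto\bar z^2$ is an isometry of $\R a+\R\hat a$ onto $\C$ that turns $\tau(w,w,w)$ into $\re(w^3)$. On $U:=\R e+\R a+\R\hat a$ we therefore have
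\[Q=\prod_{\zeta^3=1}(t+2\re(\zeta w)),\]
a product of three independent linear forms. By Remark \ref{restrict}(a) and Theorem \ref{rigid}, $S(Q,e)\cap U\subseteq C(Q,e)$. The spaces $U$ cover $\R^{1+n}$, so Remark \ref{restrict}(b) applies.
\end{proof}

\begin{rem}
For $n\ge27$ and irreducible $p^{*3}$, these cubics are not pullbacks of the determinant of a Euclidean Jordan algebra of rank three. Indeed, $p^{*3}$ is pointed, so the linear map would be injective, while a simple algebra of rank three has dimension at most $27$.
\end{rem}

\subsection{Extensions from matrix interlacers}

\begin{df}
Let $p\in\mathcal P_{n,d}$ be strict. Let $A_0,\dots,A_{d-1}$ be real symmetric $N\times N$ matrices such that the entries of $A_j$ are forms of degree $j$ on $\R^n$. For $a\ne0$, the equations
\[A_j(a)=\sum_{i=1}^d\la_i(a)^jE_i(a)\qquad(0\le j<d)\]
determine matrices $E_i(a)$. We call $(A_j)$ a \emph{matrix interlacer} of $p$ if $A_0\succ0$ and all $E_i(a)\succeq0$.
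\end{df}

\begin{pro}\label{interlacer}
Let $d\ge2$, and let $(A_j)$ be a matrix interlacer of size $N$ of the strict polynomial $p$. Suppose that $A_1(a)-\la_1(a)A_0$ is singular for all $a\ne0$. Then
\[C(p)=\{a\in\R^n\mid A_0+A_1(a)\succeq0\},\]
and $p^N$ has an exact extension with $\binom{N+1}2$ new variables.
\end{pro}

\begin{proof}
The identity $A_0+A_1(a)=\sum_i(1+\la_i(a))E_i(a)$ gives one inclusion. A kernel vector of $A_1(a)-\la_1(a)A_0$ gives the other. Put
\[G(te-a):=\sum_i\frac{E_i(a)}{t-\la_i(a)}\qquad\text{and}\qquad B:=p^{*d}G.\]
The matrix $B(te-a)$ arises from $(\chi_p(t,a)-\chi_p(s,a))/(t-s)$ by replacing each $s^j$ with $A_j(a)$. So the entries of $B$ are forms of degree $d-1$, and $G(te)=A_0/t$. With a symmetric matrix $Y$ of new variables, define the form
\[Q:=\det(p^{*d}I+BY)=(p^{*d})^N\det(I+GY).\]

Let $t$ be nonreal, let $a$ and $Y$ be real, and write $G$ for $G(te-a)$. The imaginary part of $G$ is definite. If $(I+GY)w=0$ and $u:=Yw$, then $u^*Gu=-w^*Yw$ is real. So $u=0$ and hence $w=0$. This shows that $Q$ is hyperbolic in direction $e$.

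Now let $w\in\R^N$, and let $v$ be the direction $Y=ww^T$. On $\R^{1+n}$ we have $D_v^2\log Q=-(w^TGw)^2$. Since $G(e+s(e+a))=A_0-s(A_0+A_1(a))+O(s^2)$, we obtain
\[L_Q((e+a)v^2)=(w^TA_0w)\cdot w^T(A_0+A_1(a))w.\]
Hence $e+a\in S(Q,e)$ implies $a\in C(p)=C(p^N)$. Apply Remark \ref{restrict}(b).
\end{proof}

\subsection{An open set in every degree}
Let $d\ge3$, $k:=d-1$ and
\[p_0:=\prod_{i=0}^k\big(1+(2i-k)|x|\big).\]
The factors pair up, so $p_0$ is a strict polynomial in $\mathcal P_{n,d}$. We first construct a matrix interlacer of $p_0$ whose matrices $E_i(a)$ have small kernels. Then we deform it without losing these kernels.

Let $V:=\R^{1+n}$ with its standard scalar product, and let $W:=\Sym^kV\subseteq V^{\otimes k}$. Its dimension is $N=\binom{n+d-1}n$. Put $\Gamma(a):=ea^T+ae^T$. Let $T(a)$ be the restriction to $W$ of the sum of the $k$ operators $I\otimes\dots\otimes\Gamma(a)\otimes\dots\otimes I$. For $a\ne0$, the space
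\[F_a:=\Sym^k(\R e+\R a)\subseteq W\]
has dimension $d$ and is invariant under $T(a)$. The characteristic polynomial of $T(a)$ on $F_a$ is $\chi_{p_0}(t,a)$.

\begin{lem}\label{base}
There is a matrix interlacer $(A_j)$ of $p_0$ on $W$ with $A_0=I$ and $A_1=T$ such that, for all $a\ne0$, we have $A_j(a)=T(a)^j$ on $F_a$ and each $E_i(a)$ has rank $N-k$.
\end{lem}

\begin{proof}
Write $r:=|a|$. For $a\ne0$, let $V_+,V_-,V_0$ be the eigenspaces of $\Gamma(a)$ for $r,-r,0$. The projection onto $V_0$ is $\Pi:=I-\Gamma(a)^2/r^2$. Put
\[K_\eta:=(\cosh r)I+(1-2\eta)\frac{\sinh r}r\Gamma(a).\]
For small $\eta,\ep>0$, let $\Phi(a)$ be the compression to $W$ of
\[K_0^{\otimes k}+\ep(\sinh r)^2\,\Pi\otimes I\otimes K_\eta^{\otimes(k-2)}.\]
This is an entire function of $a$. Write $\Phi=\sum_jA_j/j!$ with $A_j$ homogeneous of degree $j$. Then $A_0=I$ and $A_1=T$.

The space $W$ is the orthogonal sum of the spaces $W_{\alpha\beta\gamma}$ of symmetric tensors with $\alpha$ factors from $V_+$, $\beta$ from $V_-$ and $\gamma$ from $V_0$, where $\alpha+\beta+\gamma=k$. Put $u:=\exp(2r)$ and
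\[\psi_{\alpha,\beta,\gamma}:=((1-\eta)u+\eta)^\alpha(\eta u+1-\eta)^\beta\Big(\frac{1+u}2\Big)^\gamma.\]
Averaging over the positions of the factors shows that $\exp(kr)\Phi(a)$ acts on $W_{\alpha\beta\gamma}$ as the scalar
\[u^\alpha\Big(\frac{1+u}2\Big)^\gamma+\frac{\ep\gamma(u-1)^2}{4k(k-1)}\big(\alpha\psi_{\alpha-1,\beta,\gamma-1}+\beta\psi_{\alpha,\beta-1,\gamma-1}+(\gamma-1)\psi_{\alpha,\beta,\gamma-2}\big).\]
This is a polynomial in $u$ of degree at most $k$. Comparing Taylor coefficients in $r$, we see that $E_{i+1}(a)$ acts on $W_{\alpha\beta\gamma}$ as the coefficient of $u^i$.

For $\gamma=0$ the polynomial is $u^\alpha$. These $d$ lines span $F_a$. So $A_j(a)=T(a)^j$ on $F_a$, and each $E_i(a)$ is a projection of rank one there.

Let $\gamma\ge1$. It remains to make all $d$ coefficients positive. The first summand has positive coefficients for $\alpha\le i\le k-\beta$ and no other terms. For $i<\alpha$, the coefficient of $u^i$ in the second summand is $\ep\eta^{\alpha-1-i}(\kappa+O(\eta))$ with some $\kappa>0$, which comes from the term $\psi_{\alpha-1,\beta,\gamma-1}$. The case $i>k-\beta$ is symmetric. So it suffices to choose first $\eta$ and then $\ep$ small.
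\end{proof}

For $0\le j\le k$, put $a^{[j]}:=T(a)^je^{\otimes k}$. This is a nonzero multiple of the symmetric product $a^je^{k-j}$, plus terms with more factors $e$. Hence $a^{[0]},\dots,a^{[k]}$ is a basis of $F_a$ for $a\ne0$, and $a^{\otimes j}\mapsto a^{[j]}$ is an isomorphism $\bigoplus_{j\le k}\Sym^j\R^n\to W$. To give a bilinear form $A$ on $W$ is thus the same as to give polynomials $A(b^{[j]},c^{[l]})$ of bidegree $(j,l)$ in $(b,c)$ for all $j,l\le k$.

For $p\in\mathcal P_{n,d}$, write $\chi_p(t,a)=t^d-\sum_{j\le k}\pi_j(a)t^j$ and put
\[a^{[d]}:=\sum_{j\le k}\pi_j(a)a^{[j]}.\]
This is a form of degree $d$ in $a$, and it is the only $a^{[j]}$ that depends on $p$.

\begin{lem}\label{deform}
There are symmetric operators $A_0^p$ and $A_1^p(a)$ on $W$, the latter linear in $a$, that depend continuously on $p\in\mathcal P_{n,d}$, equal $I$ and $T(a)$ for $p=p_0$, and satisfy
\begin{equation}\label{shift}
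A_1^p(a)\,a^{[j]}=A_0^p\,a^{[j+1]}\qquad(a\in\R^n,\ 0\le j\le k).
\end{equation}
\end{lem}

\begin{proof}
Define forms $\ph_i^p$ of degree $i$ by $\ph_i^p(a):=\langle a^{[i]},e^{\otimes k}\rangle$ for $i\le k$ and $\ph^p_{i+d}:=\sum_{j\le k}\pi_j\ph^p_{i+j}$ for $i\ge0$. Then $\langle a^{[j]},a^{[l]}\rangle=\ph_{j+l}^{p_0}(a)$ for $j,l\le k$. Let $A_0^p(b^{[j]},c^{[l]})$ be the sum of $\langle b^{[j]},c^{[l]}\rangle$ and the polarization of $\ph^p_{j+l}-\ph^{p_0}_{j+l}$ of bidegree $(j,l)$. Then $A_0^p$ is symmetric, and
\begin{equation}\label{hankel}
A_0^p(a^{[j]},a^{[l]})=\ph_{j+l}^p(a)\qquad(j\le d,\ l\le k),
\end{equation}
where the case $j=d$ follows from the recursion.

Now \eqref{shift} is a linear system for $A_1^p$. Its left hand side is a linear map that does not depend on $p$, and its right hand side is continuous in $p$. For $p=p_0$ it is solved by $T$. So it suffices to show that it has some symmetric solution for each $p$.

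Fix $j,l\le k$ and put $f_{jl}(b,c):=A_0^p(b^{[j+1]},c^{[l]})$. We look for a polynomial $X_{jl}(a;b,c)$ of tridegree $(1,j,l)$ with
\[X_{jl}(b;b,c)=f_{jl}(b,c)\qquad\text{and}\qquad X_{jl}(c;b,c)=f_{lj}(c,b).\]
The polynomial $X':=\frac1{j+1}\sum_sa_s\,\partial f_{jl}/\partial b_s$ satisfies the first condition. By \eqref{hankel}, the bihomogeneous polynomial $f_{lj}(c,b)-X'(c;b,c)$ vanishes for $b=c$, and hence whenever $b$ and $c$ are parallel. It therefore lies in the ideal of $2\times2$ minors. Write it as $\sum_{r<s}(b_rc_s-b_sc_r)h_{rs}(b,c)$ with $h_{rs}$ of bidegree $(j-1,l)$; for $j=0$ it is zero. Then
\[X_{jl}:=X'+\sum_{r<s}(b_ra_s-b_sa_r)h_{rs}(b,c)\]
satisfies both conditions. Finally put
\[A_1^p(a)(b^{[j]},c^{[l]}):=\tfrac12\big(X_{jl}(a;b,c)+X_{lj}(a;c,b)\big).\qedhere\]
\end{proof}

\begin{thm}\label{open}
Let $n,d\ge1$ and $N:=\binom{n+d-1}n$. There is a nonempty open set of strict polynomials $p\in\mathcal P_{n,d}$ for which $p^N$ has an exact extension with at most $\binom{N+1}2$ new variables and $C(p)$ is defined by a linear matrix inequality of size at most $N$.
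\end{thm}

\begin{proof}
The case $d=1$ is trivial. For $d=2$ we have $N=n+1$, and $p^*$ is of Jordan type, so Corollary \ref{affine} applies to $p$ and to $p^N$.

Let $d\ge3$, and let $p$ be close to $p_0$. Then $p$ is strict and $A_0^p\succ0$. By \eqref{shift}, the operator $T_p(a):=(A_0^p)^{-1}A_1^p(a)$ acts on $F_a$ as the companion matrix of $\chi_p(t,a)$. So $F_a$ has a basis of eigenvectors $w_1,\dots,w_d$ for the eigenvalues $\la_1(a),\dots,\la_d(a)$. In particular, $A_1^p(a)-\la_1(a)A_0^p$ is singular.

With $A_j$ from Lemma \ref{base}, put
\[A_j^p:=A_0^pT_p^j+A_j-T^j\qquad(0\le j\le k).\]
These matrices are symmetric, and for $j\le1$ they are the ones we already have. Since $A_j(a)-T(a)^j$ vanishes on $F_a$, we have $A_j^p(a)w_l=\la_l(a)^jA_0^pw_l$. The associated matrices $E_i^p(a)$ therefore annihilate the $k$ vectors $w_l$ with $l\ne i$.

On the other hand, $E_i^p(a)$ is continuous in $(p,a)$ and unchanged by positive scaling of $a$. By Lemma \ref{base} and compactness of the sphere, it has at least $N-k$ positive eigenvalues for all $a\ne0$ if $p$ is close enough to $p_0$. Hence $E_i^p(a)\succeq0$, and Proposition \ref{interlacer} applies.
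\end{proof}

\section{Spectrahedra that no extension reaches}\label{sec:fail}

The power, the degree of the extension and the number of new variables are all unbounded. We show that every test vector $v$ nevertheless determines an element of one fixed compact set of polynomials.

\subsection{The measures associated to a test vector}

\begin{df}
Let $P$ be a nonconstant form on $V$ that is hyperbolic in direction $e$. Let $\mathcal H(P)$ be the set of forms $h$ of degree $2\deg P-2$ with the following property. For each $x\in V$, there is a probability measure $\mu_x$ on the convex hull of the eigenvalues of $x$ such that
\[\frac h{P^2}(te-x)=\int\frac{d\mu_x(s)}{(t-s)^2}\qquad(t\in\C\setminus\R).\]
The mean of $\mu_x$ is the linear form $\ell_h(x):=-\frac12D_x(h/P^2)(e)$, and $\ell_h(e)=1$.
\end{df}

\begin{lem}\label{measure}
\begin{enumerate}[(a)]
\item Let $Q$ be hyperbolic in direction $e$ on $W\supseteq V$, and suppose that $Q|_V$ divides a power of $P$. For each $v\in W$ with $L_Q(v^2)=1$, there is $h\in\mathcal H(P)$ with $L_Q(xv^2)=\ell_h(x)$ for all $x\in V$.
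\item Let $P_j\to P$ be forms of the same degree that are hyperbolic in direction $e$, and let $h_j\in\mathcal H(P_j)$. Then a subsequence of $(h_j)$ converges to an element of $\mathcal H(P)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $h:=-P^2\cdot(D_v^2\log Q)|_V$. Apply \eqref{hv} to $Q$, $x$ and $v$, with $A$ diagonal with entries $\la_i$. Then
\[\frac h{P^2}(te-x)=\sum_{i,j}\frac{B_{ij}^2}{(t-\la_i)(t-\la_j)}=\sum_{i,j}B_{ij}^2\int_0^1\frac{d\theta}{(t-\theta\la_i-(1-\theta)\la_j)^2}.\]
This exhibits $\mu_x$, with mass $\tr B^2=1$ and mean $\tr(AB^2)$. All poles have order at most two and lie at roots of $P(te-x)$. So the rational function $h$ is a polynomial on each line parallel to $e$. Its denominator $Q^2|_V$ is monic along $e$, and division with remainder shows that $h$ is a polynomial.

(b) We have $|h_j(\ii e-x)|\le|P_j(\ii e-x)|^2$ for all real $x$. So the $h_j$ are bounded, and a subsequence converges. For each $x$, any weak limit point of the corresponding measures represents the limit.
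\end{proof}

\subsection{An obstruction at double points}
We say that a nonnegative quartic form $G$ \emph{dominates no square} if $G\ne0$ and $\ph=0$ is the only quadratic form with $\ph^2\le G$.

\begin{pro}\label{obstruction}
Let $b\in C(P,e)$ have the eigenvalue $0$ with multiplicity exactly two. Let $\xi\colon\R^k\to V$ be a polynomial map with $\xi(0)=b$ and
\[\lim_{\ep\to0}\ep^{-2}(\la_2-\la_1)(\xi(\ep s))=\sqrt{G(s)}\qquad(s\in\R^k),\]
where $G$ dominates no square. Then there are boundary points $a$ of $C(P,e)$, arbitrarily close to $b$, with $\ell_h(a)>0$ for all $h\in\mathcal H(P)$.
\end{pro}

\begin{proof}
Fix a small circle around $0\in\C$. For $x$ near $b$, it encloses only the eigenvalues $\la_1(x)$ and $\la_2(x)$, and their symmetric functions are analytic in $x$. Hence
\[\ph_h(x):=\frac1{2\pi\ii}\oint(t-\la_1(x))(t-\la_2(x))\frac h{P^2}(te-x)\,dt\]
is analytic near $b$ and linear in $h$. Let $h\in\mathcal H(P)$. If $t$ tends vertically to a real number $\la$, then $(t-\la)^2\int(t-s)^{-2}d\mu_x(s)$ tends to $\mu_x(\{\la\})$. For $\la_1<\la_2$, the residue theorem thus gives
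\begin{equation}\label{residue}
\ph_h(x)=(\la_2-\la_1)\big(\mu_x(\{\la_2\})-\mu_x(\{\la_1\})\big).
\end{equation}
The analytic function $(\la_2-\la_1)^2$ is not identically zero. By continuity, $|\ph_h|\le\la_2-\la_1$ holds in a whole neighborhood of $b$.

It follows that the Taylor series of $\ph_h\circ\xi$ has no constant or linear term, and that the square of its quadratic term is at most $G$. So the quadratic term vanishes too. Fix $s$ with $G(s)>0$. Since $\mathcal H(P)$ is bounded, $\ph_h(\xi(\ep s))=O(\ep^3)$ uniformly in $h\in\mathcal H(P)$. For small $\ep>0$ and $x:=\xi(\ep s)$, we therefore have $|\ph_h(x)|<(\la_2-\la_1)(x)$ for all $h\in\mathcal H(P)$. By \eqref{residue}, $\mu_x$ is not concentrated at $\la_1(x)$. Hence $\ell_h(x)>\la_1(x)$, and we take $a:=x-\la_1(x)e$.
\end{proof}

\begin{ex}\label{quartic}
Consider the nonnegative form
\[G(s):=s_4^4+s_1^2s_2^2+s_2^2s_3^2+s_3^2s_1^2-4s_1s_2s_3s_4\]
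of Choi and Lam \cite{cl}. If $\ph^2\le G$, then restricting to the $(s_i,s_4)$-planes shows that $\ph$ is a combination of $s_4^2$, $s_1s_2$, $s_2s_3$ and $s_3s_1$. The four zeros of $G$ in $\{\pm1\}^3\times\{1\}$ force $\ph=0$. So $G$ dominates no square.

Since $0\le G(s)\le|s|^4$, the quartic
\[f:=(x_0^2-|x|^2)^2-G(x_1,\dots,x_4)\]
on $\R^{1+5}$ is hyperbolic in direction $e$. The eigenvalues of $\xi(s):=(1,s,1)$ are
\[1\pm\big(1+|s|^2\pm\sqrt{G(s)}\big)^{1/2}.\]
So Proposition \ref{obstruction} applies to $P=x_0^jf$ for every $j\ge0$.
\end{ex}

\begin{ex}\label{quaternion}
For a hermitian $2\times2$ matrix $Y$ over $\HH$, put $\det Y:=Y_{11}Y_{22}-|Y_{12}|^2$. Let $\beta(Y,Y'):=\det(Y+Y')-\det Y-\det Y'$. On the $23$-dimensional space of triples $(t,Y,Z)$ with $t\in\R$ and $Z\in\HH^{2\times2}$, consider
\[f:=t\det Y-\beta(Y,Z^*Z)\qquad\text{and}\qquad\mathcal M:=\begin{pmatrix}t&z_1&z_2\\z_1^*&Y&0\\z_2^*&0&Y\end{pmatrix},\]
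where $z_1,z_2$ are the rows of $Z$. The cubic $f$ is linear in $t$ with coprime coefficients, so it is irreducible.

By taking a Schur complement, one sees that $\mathcal M$, viewed as a real symmetric matrix of size $20$, has determinant $(f\det Y)^4$. Hence $f$ is hyperbolic in direction $e:=(1,I,0)$. It is positive where $\mathcal M\succ0$. It vanishes on the boundary of this set, because $f\le0$ whenever $Y\succeq0$ is singular. Thus $C(f,e)=\{\mathcal M\succeq0\}$. Put $x_0:=(t+\tr Y)/3$, and complete it to coordinates in which $e=(1,0)\in\R^{1+22}$.

Let $u,v$ be the columns of $Z$. We claim that
\[G(Z):=\det(Z^*Z)=|u|^2|v|^2-|u^*v|^2\]
dominates no square; compare \cite{gt}. Suppose $\ph^2\le G$. Then $\ph$ vanishes for $u=0$ and for $v=0$, so $\ph=\re(u^*Tv)$ with a real linear map $T$. Since $\ph(u,u\alpha)=0$, the map $TR_\alpha$ is skew for every right multiplication $R_\alpha$ by $\alpha\in\HH$. Hence $T$ is skew and anticommutes with $R_i$, $R_j$ and $R_k$. But then it also commutes with $R_jR_i=R_k$, so $T=0$.

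Let $e'=(t',Y',Z')$ be any interior point of the cone, and put $\xi(Z):=(1,Z^*Z,Z)$ and $b:=\xi(0)$. Direct computation gives $f(b+\la e')=\la^2\det Y'+\la^3f(e')$ and
\[\lim_{\ep\to0}\ep^{-4}f(\xi(\ep Z)-\ep^2\sigma e')=\sigma^2\det Y'-G(Z)\qquad(\sigma\in\C).\]
So the two small eigenvalues of $\xi(\ep Z)$ in direction $e'$ are $\pm\ep^2\sqrt{G(Z)/\det Y'}+o(\ep^2)$. Since $x_0(b)>0$, Proposition \ref{obstruction} applies to $P=x_0^jf$ for every $j\ge0$ and \emph{every} base point $e'$.
\end{ex}

\subsection{Failure on open sets and for moved origins}

\begin{thm}\label{failure}
Suppose that $d\ge4$ and $n\ge5$, or that $d\ge3$ and $n\ge22$. Then there are a point $a\in\R^n$ and a nonempty open set of strict polynomials $p\in\mathcal P_{n,d}$ such that
\begin{enumerate}[(a)]
\item $C(p)$ is a spectrahedron that does not contain $a$, and
\item $(a,0)\in S(q)$ for every $m\ge1$ and every extension $q$ of $p^m$.
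\end{enumerate}
\end{thm}

\begin{proof}
Take $f$ from Example \ref{quartic} or \ref{quaternion}, respectively, and regard it as a form on $\R^{1+n}$. Put $p_\infty:=f(1,x)$ and $P:=x_0\,p_\infty^{*d}$. Proposition \ref{obstruction} gives a zero $(1,a')$ of $f$ on the boundary of the cone such that $\ell_h(1,a')>0$ for all $h\in\mathcal H(P)$.

We claim that there is $\rho>1$ such that (b) holds for $a:=\rho a'$ and all real zero polynomials in a neighborhood of $p_\infty$ in $\mathcal P_{n,d}$. Otherwise there are $\rho_j\to1$, real zero polynomials $p_j\to p_\infty$, extensions $q_j$ of powers of $p_j$, and vectors $v_j$ with
\[L_{q_j^*}((1,\rho_ja',0)\,v_j^2)<0.\]
By \eqref{hv} we have $L_{q_j^*}(v_j^2)>0$, and we scale this number to $1$. The restriction of $q_j^*$ to $\R^{1+n}$ divides a power of $P_j:=x_0\,p_j^{*d}$. Lemma \ref{measure} now gives $h\in\mathcal H(P)$ with $\ell_h(1,a')\le0$, a contradiction.

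For $p_\infty$ we have $\la_1(a)=-\rho<-1$. After shrinking the neighborhood, $a\notin C(p)$ for all real zero polynomials $p$ in it. The strict polynomials in the neighborhood form a nonempty open set by \cite{nui}. Kummer and Netzer \cite[Theorem 1]{kn} prove that the cone of a hyperbolic form is spectrahedral if all vectors outside $\R e$ have simple eigenvalues. This applies to $p^{*d}$ for strict $p$ and gives (a).
\end{proof}

\begin{thm}\label{allfail}
Let $p:=f(1,x)$ be the cubic real zero polynomial in $22$ variables from Example \ref{quaternion}. Then $C(p)$ is a compact spectrahedron. Let $a_1,\dots,a_k$ be interior points of $C(p)$, and let $q_i$ be an extension of a positive power of $p(x+a_i)$. Then
\[C(p)\subsetneq\bigcap_{i=1}^k\big((S(q_i)\cap\R^{22})+a_i\big).\]
\end{thm}

\begin{proof}
The first claim follows from $C(f,e)=\{\mathcal M\succeq0\}$. Homogenize $q_i$ and undo the shift. This gives a form that is hyperbolic in direction $(1,a_i,0)$ and whose restriction to $\R^{1+22}$ divides a power of $x_0f$. Let $M_x^{(i)}$ be its multiplication operator modulo the lineality space.

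By Example \ref{quaternion} and Lemma \ref{measure}(a), we have $M_z^{(i)}\succ0$ for some zero $z$ of $f$. So $f$ does not divide $\det M_x^{(i)}$ on $\R^{1+22}$. Being irreducible, $f$ does not divide the product of these determinants either. By Lemma \ref{dense}, there is a boundary point of $C(p)$ at which all $M_x^{(i)}$ are positive definite. A neighborhood of this point lies in the intersection.
\end{proof}

\end{document}
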